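# Beyond Residual Faithfulness: What Location-Scale Noise Models with Hidden Variables Can Stably Identify

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for nonlinear additive and location-scale noise models with hidden variables commonly assume residual faithfulness, and they recover the full graph only when it is bow-free. We remove both restrictions. We determine exactly which features of an acyclic directed mixed graph (ADMG) can be identified *stably*, that is, in a way that survives small perturbations of the distribution in total variation. The answer is an explicit normal form. Two ADMGs have models with the same closure if and only if their normal forms agree, and the normal form is identifiable on an open dense subset of every model. It can retain bows, and it can erase directed edges of bow-free graphs. The same classification holds for additive noise. We also show that, under mild conditions, smooth location-scale regression on a single covariate can make residuals exactly independent, whatever the causal graph.

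## 1 Introduction

With hidden variables, conditional independences determine a causal graph only up to Markov equivalence [23], and nested Markov constraints [18, 24] still leave many graphs indistinguishable. Restrictions on the mechanisms can do better. Without hidden variables, this is known for linear non-Gaussian models [21], additive noise models [10] and location-scale noise models (LSNMs) [11].

For linear models, much of this theory extends to hidden variables. Bow-free graphs are identifiable under non-Gaussian noise [26], and graphical criteria describe identifiable coefficients [25] and equivalent graphs [5]. Other approaches use several domains or auxiliary variables [27, 28]. For nonlinear models, Li, Shen and Pan [13] assume Gaussian errors and sublinear mechanisms. Maeda and Shimizu [14], Ashman et al. [1] and Pham et al. [17] instead assume *residual faithfulness*: two regression residuals that depend on a common noise term are dependent. Under this assumption, Khan, Shimizu and Pham [12] identify bow-free ADMGs in LSNMs and give a sufficient condition for recovering ancestry across a bow.

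Residual faithfulness assumes much of what one would like to prove, and the role of bows is only partly understood. What does the location-scale structure itself reveal about an arbitrary ADMG?

We answer this question for conclusions that tolerate a small misspecification. Our contributions are:

- **Residual independence.** Smooth regression on one covariate can make residuals exactly independent, so the pairwise characterization in [12] cannot hold for unrestricted smooth regressions (Theorem 1).
- **Complete classification.** A feature of an ADMG is stably identifiable if and only if it is a function of the normal form (Theorem 2). No faithfulness, smoothness or tail condition is imposed on competing models.
- **Bow-freeness is not the boundary.** Some bows are stably identifiable, while two distinct bow-free graphs can be indistinguishable. A bow-free graph equals its normal form exactly when it is arid (Corollary 1).
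- **Recovery under contamination.** The normal form can be recovered consistently from slightly contaminated data (Theorem 3).

Several ingredients have precedents. Our cores are the reachable closures of Shpitser, Evans and Richardson [22], and arid graphs first arose in linear parameter identification [7]. We use the kernel recursion of Tian and Pearl [24]. Our impossibility proof adapts the parity construction of Evans [9], which allows arbitrary mechanisms, and hides it in low-order digits in the spirit of Shah and Peters [20]. Total variation closures were used to prove untestability in [4], and our genericity argument follows the approach of [2, 16]. The alternating sums in the last step of the proof are the "lightning bolts" of approximation theory [15].

## 2 Preliminaries

### 2.1 Stable identifiability and oracles

Let $\mathcal P$ be the set of laws on $\mathbb R^p$ with almost everywhere (a.e.) positive density, with the total variation metric. Each graph $G$ has a parameter space $\Theta_G$ and a model $\mathcal M(G)=\{P_{G,\theta}:\theta\in\Theta_G\}\subseteq\mathcal P$, defined in Section 3. Write $\overline{\mathcal M}(G)$ for its closure in $\mathcal P$.

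**Definition 1 (Stable identifiability).** A graph function $F$ is *stably identifiable* over a class $\mathcal G$ if there is a map $\Phi$ on $\mathcal P$ such that, for every $G\in\mathcal G$, we have $\Phi(P)=F(G)$ on a relatively open and dense subset of $\overline{\mathcal M}(G)$.

An exceptional set is unavoidable, because an edge may have no effect. The closure appears because a law in $\overline{\mathcal M}(G)$ is fitted by $G$ to any accuracy.

Regard $\mathbb R\cup\{\infty\}$ as a circle through $x=\tan(\varphi/2)$, and let $\mathbb T=(\mathbb R\cup\{\infty\})^p$. The uniform law on $\mathbb T$ is the product of standard Cauchy laws. A path $(P_t)_{t\in[0,1]}$ is *analytic* if its density with respect to this law is positive and real-analytic on $[0,1]\times\mathbb T$.

**Definition 2 (Constraint).** A *constraint* is a closed set $\mathcal C\subseteq\mathcal P$ such that, for every analytic path, $\{t:P_t\in\mathcal C\}$ is either finite or all of $[0,1]$.

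Our oracle takes a constraint as its query and reports whether the observed law satisfies it.

### 2.2 Acyclic directed mixed graphs and their normal form

Let $G=(D,B)$ be an ADMG on $V=\{1,\dots,p\}$, with directed edges $D$ and bidirected edges $B$. A *bow* is a pair joined by edges of both kinds. We write $\mathrm{pa}(i)$ for the parents of $i$, and $\mathrm{an}(i)$ for its ancestors, including $i$.

Vertices joined by a bidirected edge are *siblings*. A set is *connected* if the bidirected graph it induces is connected. Two sets are *separated* if they are disjoint and no bidirected edge joins them. A random vector $\eta$ is *$B$-Markov* if $\eta_A\perp\!\!\!\perp\eta_C$ for all separated $A,C$.

**Definition 3 (Core).** The *core* $\langle i\rangle$ is the largest connected set containing $i$ in which every vertex has a directed path to $i$ inside the set. Put $T_i=\langle i\rangle\setminus\{i\}$, and let $\mathrm{pa}^*(i)$ be the set of all parents of vertices in $\langle i\rangle$. The graph is *arid* if $\langle i\rangle=\{i\}$ for all $i$.

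The core exists because a union of such sets is again such a set. Note that $T_i\subseteq\mathrm{pa}^*(i)$, that $v\in\langle i\rangle$ implies $\langle v\rangle\subseteq\langle i\rangle$, and that $\mathrm{an}(i)$ is connected exactly when it equals $\langle i\rangle$.

**Definition 4 (Normal form).** The *normal form* $G^\natural$ is given by two rules, both evaluated in $G$:

1. Put $i\leftrightarrow j$ whenever $\langle i\rangle\cup\langle j\rangle$ is connected. Call this edge set $\widehat B$.
2. Delete all directed edges into $i$ whenever $\mathrm{an}(i)$ is connected.

We call $G$ *normal* if $G^\natural=G$, and write $\widehat G=(D,\widehat B)$.

**Lemma 1.**

(a) $G$ and $\widehat G$ have the same cores, rule 1 adds no edge to $\widehat G$, and $G^\natural$ is normal.

(b) Suppose $B=\widehat B$. If $\eta$ is $B$-Markov and each $\eta_i'$ is a function of $\eta_{\langle i\rangle}$, then $\eta'$ is $B$-Markov.

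(c) Suppose $G$ is normal. Every vertex of $T_i$ is a sibling of $i$. A vertex of $\mathrm{pa}^*(i)\setminus T_i$ has no sibling in $\langle i\rangle$, and such a vertex exists whenever $i$ has a parent.

## 3 The Causal Model

The observed variables satisfy

$$x_i=f_i(x_{\mathrm{pa}(i)})+g_i(x_{\mathrm{pa}(i)})\,\eta_i,\qquad i\in V. \tag{1}$$

Here $f_i$ and $g_i>0$ are Borel functions, and $\eta$ is $B$-Markov with law $\nu\in\mathcal P$. The *additive model* is the case $g_i\equiv1$.

Equation (1) is the dependent-noise form to which [12] reduces a DAG with hidden variables. A bidirected edge stands for an unobserved backdoor path or an unobserved causal path. As in [25], we allow every noise law with the independences that $B$ prescribes. Proposition 4 treats the smaller class in which the noise must come from an explicit hidden DAG.

The parameter is $\theta=(f,g,\nu)$. We give $\Theta_G$ the topology of convergence in measure for $f_i,g_i$ and in total variation for $\nu$. Convergence in measure always refers to the standard Gaussian law.

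## 4 Identifiability results

We first explain why pairwise residual tests cannot serve as the oracle.

**Theorem 1 (Residuals can be made independent).** Let $\lambda$ be the product of $m$ standard Cauchy densities. Suppose $(y,z)\in\mathbb R^m\times\mathbb R$ has a continuous positive density that, for each $t$, is at most $C_t\lambda(y)$ when $|z|\le t$. Then there are $C^\infty$ functions $f_1,\dots,f_m$ and $g>0$ such that the residuals $(y_k-f_k(z))/g(z)$ are independent standard Cauchy variables.

*Proof sketch.* Split the range of $z$ into pieces of probability $2^{-n}$. On the $n$th piece, choose the regression functions to fill half of the part of $\lambda$ that is still unfilled. The full proof is in Appendix A.2. ∎

Take $y=(x_i,x_j)$ and let $z$ be any third variable. Under the stated condition, every pair then passes the non-edge test of [12, Proposition 1] once the regression class contains the smooth functions. For such a class, that characterization can hold only for the empty graph.

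Our main result is the following.

**Theorem 2 (Classification).** Let $G,G'$ be arbitrary ADMGs.

(a) $\overline{\mathcal M}(G)=\overline{\mathcal M}(G')$ if and only if $G^\natural=G'^\natural$.

(b) A graph function is stably identifiable over a class $\mathcal G$ if and only if it takes equal values on any two graphs in $\mathcal G$ with the same normal form. In that case it is also recovered on an open dense subset of each $\Theta_G$.

Both statements also hold for the additive model.

The proof rests on three propositions, each of which also holds for the additive model. The first describes what a graph can conceal, at every parameter value.

**Proposition 1 (Concealment).** Let $\eta$ be $\widehat B$-Markov with law in $\mathcal P$. Let each $\alpha_i$ be either zero or a Borel function of $x_{z_i}$, where $z_i$ is a parent of some $v_i\in T_i$. Then the law defined by

$$x_i=f_i(x_{\mathrm{pa}(i)})+g_i(x_{\mathrm{pa}(i)})\,(\eta_i+\alpha_i)$$

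belongs to $\overline{\mathcal M}(G)$.

*Proof sketch.* Encrypt $\eta_i$ with a key that is the sum of one low-order digit from each noise in $T_i$. The encrypted noises are $B$-Markov, since decryption needs the whole core. Tiny changes to the mechanisms carry the key along directed edges to $i$, whose location function removes it. See Appendix A.4. ∎

**Proposition 2 (Genericity).** If a constraint $\mathcal C$ does not contain $\mathcal M(G)$, then it fails on an open dense subset of $\Theta_G$ and on an open dense subset of $\overline{\mathcal M}(G)$.

*Proof sketch.* There is a dense set of parameters, any two of which are joined by an analytic path inside the model. See Appendix A.5. ∎

**Proposition 3 (Separation).** For distinct normal graphs $G,G'$, some constraint contains exactly one of $\mathcal M(G)$ and $\mathcal M(G')$.

*Proof sketch.* For each candidate graph we compute canonical residuals from the observed law, with no search over regression functions. Their independences and their arguments determine the bidirected edges, the cores and the sets $\mathrm{pa}^*(i)$. To find the parents, we follow the identified scale of $x_i$ around a loop of counterfactual changes. A loop that closes in every model exists because triangular affine maps form a solvable group. See Appendices A.6 and A.7. ∎

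*Proof of Theorem 2.* Proposition 1 gives $\mathcal M(G)\subseteq\mathcal M(\widehat G)\subseteq\overline{\mathcal M}(G)$. If $\mathrm{an}(i)$ is connected, then $x_i$ is a function of $\eta_{\langle i\rangle}$. By Lemma 1(a,b), in $\widehat G$ we may take $x_i$ itself as the noise at every such vertex. Thus $\mathcal M(\widehat G)=\mathcal M(G^\natural)$, and

$$\overline{\mathcal M}(G)=\overline{\mathcal M}(G^\natural).$$

Constraints are closed, so Proposition 3 completes (a).

Fix one separating constraint for each pair of distinct normal graphs, and call this finite list $\mathcal Q$. Let $\Sigma(G)$ be the set of members of $\mathcal Q$ that contain $\mathcal M(G)$. Then $\Sigma(G)=\Sigma(G')$ exactly when $G^\natural=G'^\natural$. By Proposition 2,

$$U_G=\overline{\mathcal M}(G)\setminus\bigcup_{\mathcal C\in\mathcal Q\setminus\Sigma(G)}\mathcal C$$

is open and dense in $\overline{\mathcal M}(G)$, and its preimage is open and dense in $\Theta_G$. A law in $U_G$ satisfies precisely the members of $\mathcal Q$ that lie in $\Sigma(G)$, so the oracle determines $G^\natural$ there.

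Conversely, graphs with the same normal form have the same closure, and any two open dense subsets of it meet. A stably identifiable function must therefore agree on them. ∎

**Corollary 1.** A bow-free graph is normal if and only if it is arid. The whole ADMG is stably identifiable over arid graphs. For $p\ge4$, it is not stably identifiable over bow-free graphs.

*Proof.* Neither rule changes an arid graph. If a normal graph has $T_i\ne\varnothing$, then some parent of $i$ lies in $T_i$, which gives a bow by Lemma 1(c). The remaining claims follow from Theorem 2 and Example 1, with isolated vertices added if $p>4$. ∎

**Example 1 (An unconfounded edge that is lost).** Take $1\to2\to3\to4$ with $1\leftrightarrow3$, $1\leftrightarrow4$ and $2\leftrightarrow4$. Here $\langle4\rangle=V$, so the normal form replaces $3\to4$ by $3\leftrightarrow4$. Both graphs are bow-free, and every law of either model is a limit of laws of the other.

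**Example 2 (A bow that is kept).** The running example of [12] has $\mathrm{pa}(3)=\{1,2,5\}$, $3\to4$, $1\leftrightarrow2$ and $3\leftrightarrow5$. It is normal. Both edges of the bow between $5$ and $3$ are therefore recovered, whereas [12] concludes only that $5$ is an ancestor of $3$.

**Example 3 (Instruments).** Take $z\to x$ and $x\leftrightarrow y$, with $\mathrm{pa}(y)$ equal to $\{x\}$, $\{z\}$ or $\{x,z\}$. None of these graphs implies a nested Markov constraint. All three are normal, so they are generically distinguishable. By Proposition 1, the first can still conceal a direct effect of $z$ that only shifts the noise of $y$.

Finally, let $\mathcal M_h(G)\subseteq\mathcal M(G)$ consist of the laws in which the noises are functions of independent sources, each source being shared only within a clique of $B$. The hidden DAG models of [12] with positive density and projection contained in $G$ lie in $\mathcal M_h(G)$. They are dense in it: make the sources hidden roots and add small private noise.

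**Proposition 4 (Explicit hidden variables).**

(a) The same oracle recovers $G^\natural$ on an open dense subset of the closure of $\mathcal M_h(G)$.

(b) Suppose $\langle i\rangle\cup\langle j\rangle$ is connected. In any model from $\mathcal M_h(G)$, add to $(\eta_i,\eta_j)$ an arbitrary random vector independent of $\eta$. The resulting law lies in the closure of $\mathcal M_h(G)$.

## 5 Search method

The proof of Theorem 2 gives an exhaustive procedure. We make no claim about its computational cost.

**Algorithm 1.** The input is a sample of size $n$ and a tolerance $\rho>0$.

1. Form a Gaussian kernel density estimate $\widehat P_n$, with bandwidth $h_n\to0$ and $nh_n^p\to\infty$.
2. Let $\widehat\Sigma=\{\mathcal C\in\mathcal Q:\mathrm{dist}(\widehat P_n,\mathcal C)<\rho\}$.
3. Return the normal graph $H$ with $\Sigma(H)=\widehat\Sigma$, if there is one.

**Theorem 3 (Soundness and completeness under contamination).** For every $G$ and $P\in U_G$, there is $\rho_0>0$ with the following property. If $\rho\le\rho_0$ and the data are i.i.d. from any density at distance less than $\rho$ from $P$, then almost surely Algorithm 1 returns $G^\natural$ for all large $n$.

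*Proof.* Choose $\rho_0>0$ so that $P$ is at distance at least $2\rho_0$ from every member of $\mathcal Q$ that it violates. Under these bandwidth conditions, kernel estimates converge almost surely in $L^1$ for every density [6]. Hence $\widehat P_n$ is eventually at distance less than $\rho$ from $P$, and then $\widehat\Sigma=\Sigma(G)$. ∎

## 6 Conclusion

The normal form is exactly the stably identifiable part of an ADMG, for both location-scale and additive noise. It is governed by the cores of the vertices, and it is recovered generically without assuming residual faithfulness.

The concealing mechanisms oscillate rapidly. Requiring analytic mechanisms does not change the closures (Appendix A.5), but a fixed bound on their derivatives might. We have also not determined whether inequality constraints specific to $\mathcal M_h(G)$ separate graphs with the same normal form. Efficient algorithms and finite-sample rates remain open.

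## A Technical appendices

### A.1 Proof of Lemma 1

(a) Let $C$ be the core of $i$ in $\widehat G$. The union of the $G$-cores of the vertices of $C$ is connected in $G$, and each of its vertices has a directed path to $i$ inside it. Hence $C\subseteq\langle i\rangle$. The reverse inclusion follows from $B\subseteq\widehat B$.

If $\langle i\rangle\cup\langle j\rangle$ is connected in $\widehat G$, then $\langle u\rangle\cup\langle v\rangle$ is connected in $G$ for some $u\in\langle i\rangle$ and $v\in\langle j\rangle$. So $\langle i\rangle\cup\langle j\rangle$ is connected in $G$. Thus rule 1 adds nothing to $\widehat G$. It adds nothing to $G^\natural$ either, since deleting directed edges can only shrink cores.

Suppose $i$ keeps its parents. Then some $z\notin\langle i\rangle$ has a directed path to $i$ whose other vertices lie in $\langle i\rangle$. Each such vertex $v$ has $z\in\mathrm{an}(v)\setminus\langle v\rangle$, so it keeps its parents too. In $G^\natural$, the vertex $z$ is therefore still an ancestor of $i$ outside its core, and rule 2 deletes nothing more.

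(b) If distinct vertices $a,c$ are not siblings, then $\langle a\rangle$ and $\langle c\rangle$ are connected sets with a disconnected union, so they are separated. Hence the unions of the cores over two separated sets are separated.

(c) For $v\in T_i$, the set $\langle v\rangle\cup\langle i\rangle=\langle i\rangle$ is connected. A vertex of $\mathrm{pa}^*(i)$ with a sibling in $\langle i\rangle$ belongs to $\langle i\rangle$ by maximality. If $\mathrm{pa}^*(i)=T_i$, then $\mathrm{an}(i)=\langle i\rangle$, and normality leaves $i$ with no parents. ∎

### A.2 Proof of Theorem 1

Let $\pi(y,z)$ be the density. We construct smooth $a:\mathbb R\to(0,\infty)$ and $b:\mathbb R\to\mathbb R^m$ such that $a(z)y+b(z)$ has density $\lambda$. Then $g=1/a$ and $f=-b/a$ suffice.

Choose $0=t_0<t_1<\cdots$ with $\Pr(|z|>t_n)=2^{-n}$, so that $t_n\to\infty$. The set $J_n=\{t_{n-1}\le|z|\le t_n\}$ contributes the subdensity

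$$Q_n(r)=\int_{J_n}a(z)^{-m}\,\pi\Big(\frac{r-b(z)}{a(z)},z\Big)\,dz\ \le\ C\int_{J_n}\lambda_{a(z)}(r-b(z))\,dz, \tag{2}$$

where $\lambda_a(r)=a^{-m}\lambda(r/a)$. If $\log a$ and $b$ are bounded on $J_n$, then $Q_n$ is continuous and both integrands are at most a constant times $\lambda(r)$.

Suppose inductively that $\rho=\lambda-\sum_{l<n}Q_l$ is continuous and at least a positive multiple of $\lambda$. Its mass is $2^{1-n}$. Choose a continuous probability density $\beta$, supported in a cube $[-R,R]^m$, with $2^{-n}\beta\le\frac23\rho$. Put $K=[-2R,2R]^m$.

First take $a$ constant, and average (2) over $b$ with density $\beta$. As $a\to0$, the left side tends uniformly to $2^{-n}\beta$. Outside $K$, the right side is $O(a)\lambda$. Indeed, in each coordinate the convolution of $1_{[-R,R]}$ with a Cauchy density of scale $a\le1$ is $O((1+r_k^2)^{-1})$, and it gains a factor $a$ when $|r_k|>2R$. Fix $a$ so small that the averaged left side is at most $\frac34\rho$ on $K$, and the averaged right side is at most $\frac34\rho$ outside $K$.

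Now divide $J_n$ into short intervals. On each, let $b$ be a step function into $[-R,R]^m$ whose values have a distribution weakly close to $\beta$. The families

$$\{\pi((r-b)/a,z)\}_{r\in K},\qquad\{\lambda_a(r-b)/\lambda(r)\}_{r\in\mathbb R^m}$$

are bounded and equicontinuous in $(b,z)\in[-R,R]^m\times J_n$. A sufficiently fine choice therefore gives $Q_n\le\frac45\rho$ everywhere.

Finally, modify $(a,b)$ on a set of small measure, within fixed bounds, so that it is smooth and equals $(1,0)$ near the boundary of $J_n$. This changes $Q_n$ by an arbitrarily small multiple of $\lambda$, so we can keep $Q_n\le\frac56\rho$. The induction continues. The remainders are nonnegative and their masses tend to zero, so $\sum_nQ_n=\lambda$ a.e. ∎

### A.3 Triangular maps

Fix an order of the coordinates. A *triangular affine map* has the form

$$\Psi(x)_v=\frac{x_v-f_v(x_{<v})}{g_v(x_{<v})},\qquad g_v>0.$$

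These maps preserve null sets and form a group. The group is solvable, by induction on the dimension. Forgetting the last coordinate is a homomorphism, and its kernel consists of functions with values in the metabelian affine group of the line.

**Lemma 2.** Suppose the coefficients $f_v,g_v$ of $\Psi_n$ converge in measure to those of $\Psi$.

(a) If $\nu_n\to\nu$ in total variation and $\nu$ has a density, then the image laws satisfy $\Psi_n^{-1}\nu_n\to\Psi^{-1}\nu$ in total variation. In particular, $\theta\mapsto P_{G,\theta}$ is continuous.

(b) If $h_n\to h$ in measure, then $h_n\circ\Psi_n^{\pm1}\to h\circ\Psi^{\pm1}$ in measure.

*Proof.* (a) Bijections preserve total variation distance, so we may assume that $\nu_n=\nu$ and that this law has a continuous density. The densities $\nu(\Psi_n(x))/\prod_vg_v^n(x)$ then converge in measure, and Scheffé's lemma applies.

(b) Let $\mathsf N$ be the Gaussian law. Part (a), applied to $\mathsf N$ and to $\Psi\mathsf N$, gives $\Psi_n^{\pm1}\mathsf N\to\Psi^{\pm1}\mathsf N$. So composition with $\Psi_n^{\pm1}$ preserves convergence to zero in measure. We have $h\circ\Psi_n\to h\circ\Psi$ for continuous $h$, and hence for measurable $h$ by Lusin's theorem. This proves the claim for $\Psi_n$. It follows that $h_n-h\circ\Psi^{-1}\circ\Psi_n\to0$, and composing with $\Psi_n^{-1}$ gives the other claim. ∎

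### A.4 Proof of Proposition 1

A child must read a digit of its parent's noise without knowing the parent's scale. The next lemma provides such a digit.

**Lemma 3.** Let $M\ge2$, $q\ge1$ and $L\ge0$ be integers with $q\equiv1\pmod M$, and put $\gamma=(q+M)/q$. For every $\varepsilon>0$ there is a Borel map $\kappa_0:\mathbb R\to\mathbb Z_M$ such that:

(i) $\kappa_0(y+1/M)=\kappa_0(y)+1$ for all $y$.

(ii) If $y$ is uniform on an interval with integer endpoints, then with probability at least $1-\varepsilon$ we have $\kappa_0(\gamma^ly)=\kappa_0(y)$ for all integers $|l|\le L$.

*Proof.* For large $R$ and $0\le m\le R$, let $h_m=(q+M)^mq^{R-m}$. These are distinct integers, all congruent to $1$ modulo $M$, and $h_{m+1}=\gamma h_m$. Let $Y_m$ be the fractional part of $Mh_my$. Let $m(y)$ be the first minimizer of $Y_m$ over $L\le m\le R-L$, and set

$$\kappa_0(y)=\lfloor Mh_{m(y)}y\rfloor\bmod M.$$

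Adding $1/M$ to $y$ fixes every $Y_m$ and adds $h_{m(y)}$ to the integer part. This gives (i).

Multiplying $y$ by $\gamma^l$ shifts the window of indices by $l$. Ties have probability zero, so the event in (ii) holds whenever the minimizer over $[0,R]$ lies in $[2L,R-2L]$. Each $Y_m$ is uniform. For any $s>0$, the failure probability is thus at most $4Ls+\Pr(\min_mY_m\ge s)$. For each integer $j\ne0$, the variables $e^{2\pi\mathrm ijY_m}$ are orthonormal. Hence the empirical law of the $Y_m$ tends in probability to the uniform law as $R\to\infty$, and the second term tends to zero. ∎

*Proof of Proposition 1.* Fix $\varepsilon>0$.

**Step 1: Discretization.** By Lemma 2(a), each of the following changes can be made at an arbitrarily small cost in total variation.

Round and truncate each noise separately, so that

$$\eta=\delta(N+\xi).$$

Here $\delta>0$ is rational, $N$ is a bounded $\widehat B$-Markov integer vector, and $\xi$ is uniform on $[0,1)^p$ and independent of $N$. At the same time, replace $\alpha_i$ by $\delta a_i$, with $a_i$ bounded and integer-valued. Let the integer $b$ bound all $|N_i|$ and $|a_i|$.

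Choose pairwise coprime $M_1,\dots,M_p\ge2$ with $\sum_i(2b+1)/M_i<\varepsilon$, and let $M=\prod_iM_i$. Take $\gamma$ close to $1$ as in Lemma 3. Round each $g_i$ to values $\gamma^l$ with $|l|\le L$, and each $f_i$ to finitely many rational values. If $g_i\equiv1$, it stays so.

Let $\tau=1/J!$ with $J$ large. Then the values of the $f_i$ and the numbers $\gamma^l\delta$, $|l|\le L$, all lie in $\tau\mathbb Z$. The map $\kappa(y)=\kappa_0(y/\tau)$ has period $\tau$. The digits

$$d_v=\kappa(\eta_v)=\kappa(\delta\xi_v)$$

are independent, uniform on $\mathbb Z_M$, and independent of $N$. By the Chinese remainder theorem, all the residues $d_v\bmod M_i$ are independent and uniform. Define the key

$$K_i=\Big(\sum_{v\in T_i}d_v\Big)\bmod M_i .$$

Residues modulo $M_i$ are represented in $\{0,\dots,M_i-1\}$.

**Step 2: Transporting the keys.** For each $i$, choose a directed spanning tree of $\langle i\rangle$ pointing toward $i$. Write $u\to_iv$ for its edges. Consider

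$$x_v=f_v+g_v(\eta_v+\delta a_v)+\tau m_v/M, \tag{3}$$

where $m_v\in\{0,\dots,M-1\}$ is specified by its residues. If $v\notin T_i$, its residue modulo $M_i$ is zero. If $v\in T_i$, then

$$m_v\equiv\sum_{u\to_iv}\kappa(x_u)+1_{\{v=v_i\}}\,a_i(x_{z_i})\pmod{M_i}.$$

Each $m_v$ is a function of $x_{\mathrm{pa}(v)}$. The added term in (3) is smaller than $\tau$, so by Lemma 2(a) its effect on the law vanishes as $J\to\infty$.

With probability at least $1-p\varepsilon$, we have $\kappa(\gamma^l\eta_v)=d_v$ for all $v$ and all $|l|\le L$. On this event $\kappa(x_v)=d_v+m_v$ in $\mathbb Z_M$. Summing along the tree gives

$$\widehat K_i:=\Big(\sum_{u\to_ii}\kappa(x_u)\Big)\bmod M_i=(K_i+a_i)\bmod M_i .$$

**Step 3: Encryption.** If $T_i=\varnothing$, keep equation (3) and put $N_i'=N_i$, $\eta_i'=\eta_i$. Otherwise put

$$N_i'=(N_i-K_i)\bmod M_i,\qquad\eta_i'=\delta(N_i'+\xi_i),$$

and use the equation

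$$x_i=f_i+g_i\big(\eta_i'+\delta(\widehat K_i-M_i)\big)+\tau m_i/M. \tag{4}$$

Its location and scale depend only on $x_{\mathrm{pa}(i)}$.

Suppose the event of Step 2 holds and $b<K_i<M_i-b$. Then $N_i'=N_i-K_i+M_i$ and $\widehat K_i=K_i+a_i$, so (4) agrees with (3). By induction along a topological order, the two systems produce the same $x$ with probability at least $1-(p+1)\varepsilon$.

**Step 4: The new noise is $B$-Markov.** Let $A,C$ be separated in $B$. Let $I$ be the set of $i\in A\cup C$ with $\langle i\rangle\not\subseteq A\cup C$.

For $i\in I$, the variable $N_i'$ involves a residue $d_v\bmod M_i$ with $v\notin A\cup C$, and this residue enters no other $N_j'$. Therefore the variables $(N_i')_{i\in I}$ are independent, uniform, and independent of $(N,\xi_{A\cup C})$.

For $i\in A\setminus I$, connectedness gives $\langle i\rangle\subseteq A$, and likewise for $C$. So $A\setminus I$ and $C\setminus I$ are separated in $\widehat B$. Now $\eta_A'$ is a function of $(N_{A\setminus I},\xi_A,N'_{A\cap I})$, and $\eta_C'$ is a function of the corresponding triple for $C$. These triples are independent.

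Finally, add small independent Gaussian variables to the coordinates of $\eta'$. This preserves the Markov property, makes the density positive, and costs arbitrarily little. The resulting law belongs to $\mathcal M(G)$. ∎

### A.5 Proof of Proposition 2

Call $\theta$ *regular* if all $f_i$ and $\log g_i$ are analytic on $\mathbb T$ and $\nu$ has a positive analytic density on $\mathbb T$.

Regular parameters are dense. Approximate $f_i$ and $\log g_i$ in measure by trigonometric polynomials in the angles of the parents. Then rotate each noise coordinate by an independent small angle drawn from a Poisson kernel. The rotation preserves the Markov property and gives a positive analytic density close to the original in $L^1$.

Given regular $\theta^0,\theta^1$, interpolate $f_i$ and $\log g_i$ linearly. For the noise, take independent vectors $\eta^0\sim\nu^0$ and $\eta^1\sim\nu^1$. In each coordinate, independently, select $\eta_i^1$ with probability $t$ and $\eta_i^0$ otherwise. The result is $B$-Markov, with law

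$$\nu^t=\sum_{S\subseteq V}t^{|S|}(1-t)^{p-|S|}\,\nu^1_S\otimes\nu^0_{V\setminus S}. \tag{5}$$

Increasing affine maps are analytic diffeomorphisms of the circle. Hence $x\mapsto\eta$ is an analytic diffeomorphism of $\mathbb T$, jointly analytic in $t$, and the path $P_{G,\theta^t}$ is analytic.

The set of parameters violating $\mathcal C$ is nonempty and open, so it contains a regular $\theta^1$. On the path from any regular $\theta^0$ to $\theta^1$, all but finitely many points violate $\mathcal C$. Letting $t\to0$ proves density in $\Theta_G$. Continuity gives density in $\overline{\mathcal M}(G)$. ∎

### A.6 Canonical residuals

Order $V$ by the lexicographically first topological order of $G$, which depends only on the ancestor relation. For any $P\in\mathcal P$ and any vertex $i$, start with $R=\mathrm{an}(i)$ and the marginal density $q$ of $x_R$. Following [24], alternate two operations:

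1. Replace $R$ by the connected component $R'$ of $i$ in $R$, and replace $q$ by
$$\prod_{v\in R'}q(x_v\mid x_u:u\in R,\ u<v).$$
The conditionals are computed with the coordinates outside $R$ held fixed.
2. Replace $R$ by the set $R'$ of vertices with a directed path to $i$ inside $R$, and integrate out $x_{R\setminus R'}$.

At each stage, $q$ is an a.e. positive probability density in $x_R$ for a.e. value of the other coordinates. The sets stabilize at $R=\langle i\rangle$. Let $\mu_i$ and $\sigma_i$ be the median and interquartile range of the final conditional density $q/\int q\,dx_i$. They are functions of the ancestors of $i$ other than $i$. The *canonical residual* is

$$e_i=(x_i-\mu_i)/\sigma_i .$$

**Lemma 4.**

(a) If $P=P_{G,\theta}$, then
$$\mu_i=f_i+g_i\,m_i(\eta_{T_i}),\qquad\sigma_i=g_i\,s_i(\eta_{T_i}),$$
where $m_i,s_i$ are the conditional median and interquartile range of $\eta_i$ given $\eta_{T_i}$.

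(b) If $P_n\to P$ in $\mathcal P$, then the corresponding $\mu_i,\sigma_i$ converge in measure.

(c) Along an analytic path, $\mu_i$ and $\log\sigma_i$ are analytic on $[0,1]\times\mathbb T$.

(d) Suppose the coordinates outside $A$ are independent of each other and of $x_A$. Then for $i\in A$, the functions $\mu_i,\sigma_i$ depend only on $x_A$.

*Proof.* (a) We claim that at every stage

$$q=\nu_R(\eta_R(x))\prod_{v\in R}g_v^{-1}.$$

With the other coordinates fixed, $x_R\mapsto\eta_R$ is triangular. So the factor for $v$ in operation 1 is $g_v^{-1}$ times the density of $\eta_v$ given the earlier noises in $R$. Since $R'$ and $R\setminus R'$ are separated, only the earlier noises in $R'$ matter, and the product has the claimed form.

In operation 2, $\eta_{R'}$ and the $g_v$ with $v\in R'$ do not involve $x_{R\setminus R'}$. Changing the variables of integration to $\eta_{R\setminus R'}$ gives the claim. The same calculation gives it for the initial marginal. At $R=\langle i\rangle$, the conditional density of $x_i$ is therefore $\nu(\eta_i\mid\eta_{T_i})/g_i$.

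(b) It suffices to argue along subsequences. If $q_n\to q$ a.e., Scheffé's lemma gives convergence in $L^1(dx_R)$ for a.e. value of the other coordinates. So all marginals converge in measure, and a.e. along a further subsequence. Products and ratios then converge too, because the limits are positive. Quartiles are continuous in $L^1$ at an a.e. positive density.

(c) Products, ratios and integration over circles preserve positive analytic functions. The final conditional distribution function is thus analytic, with positive derivative at each finite $x_i$. Apply the implicit function theorem.

(d) Both operations preserve the property that $q$ is a function of $x_A$ times the marginal densities of the coordinates in $R\setminus A$. ∎

For normal $G$, let $\mathcal C_G$ be the set of $P\in\mathcal P$ such that:

- (C1) each $\mu_i$ and $\sigma_i$ is a.e. a function of $x_{\mathrm{pa}^*(i)}$;
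- (C2) the vector $e$ is $B$-Markov under $P$.

**Lemma 5.** $\mathcal C_G$ is a constraint containing $\mathcal M(G)$.

*Proof.* In the model, Lemma 4(a) gives (C1) and shows that $e_i$ is a function of $\eta_{\langle i\rangle}$. Lemma 1(b) then gives (C2).

By Lemma 4(b), (C1) passes to limits and the law of $e$ converges weakly. Independence passes to weak limits, so $\mathcal C_G$ is closed.

Along an analytic path, $x\mapsto e$ is an analytic family of diffeomorphisms of $\mathbb T$. The density of $e$ and its marginals are therefore analytic. So (C1) and (C2) say that certain analytic functions $h(t,\cdot)$ vanish identically, which happens for all $t$ or for finitely many. ∎

### A.7 Proof of Proposition 3

Primes denote objects defined from $G'$. By Lemma 5 we may assume

$$\overline{\mathcal M}(G)\subseteq\mathcal C_{G'},\qquad\overline{\mathcal M}(G')\subseteq\mathcal C_G,$$

since otherwise we are done.

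Steps 1–3 use laws in $\overline{\mathcal M}(G)$ whose coordinates outside a set $A$ are independent standard normal variables, independent of $x_A$. For such a law, (C1) and Lemma 4(d) show that, for $v\in A$, the functions $\mu_v',\sigma_v'$ depend only on the coordinates in $A\cap\mathrm{pa}^{*\prime}(v)$. Let $H$ be the DAG on $A$ with these parent sets. Write $\phi$ for the standard normal density.

**Step 1: $B=B'$.** Suppose $i\leftrightarrow j$ is in $G$ but not in $G'$. Take $A=\{i,j\}$, with density

$$\phi(x_i)\phi(x_j)\big(1+\tfrac12\operatorname{sgn}x_i\operatorname{sgn}x_j\big).$$

One vertex, say $j$, has no parent in $H$. By (C2), the conditional laws of $x_i$ given $x_j$ are increasing affine images of one law. But their densities have a single jump, which is upward for $x_j>0$ and downward for $x_j<0$. This is a contradiction. By symmetry, $B=B'$.

**Step 2: If $z\in\mathrm{pa}^*(i)$ is not a sibling of $i$, then $z\in\mathrm{pa}^{*\prime}(i)$.** Take $A=\{z,i\}$, with $x_z=\eta_z$, $x_i=\operatorname{sgn}x_z+\eta_i$, and independent standard normal noises. This law is in $\overline{\mathcal M}(G)$, directly if $z\in\mathrm{pa}(i)$ and by Proposition 1 otherwise.

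If $z\notin\mathrm{pa}^{*\prime}(i)$, then $i$ has no parent in $H$. The conditional laws of $x_z$ given $x_i$ are then increasing affine images of one law. Their densities are proportional to $\phi(x_z)\exp(x_i\operatorname{sgn}x_z)$, whose jump changes direction with the sign of $x_i$. This is again a contradiction.

**Step 3: The cores and the sets $\mathrm{pa}^*(i)$ agree.** We first show that every edge $k\to i$ of $G$ satisfies $k\in\mathrm{pa}^{*\prime}(i)$. We use induction on $i$ in the order of $G$. By Step 2, we may assume that $k$ is a sibling of $i$, so $k\in T_i$. Suppose $k\notin\mathrm{pa}^{*\prime}(i)$.

By Lemma 1(c), $G$ has a path

$$z=v_0\to v_1\to\cdots\to v_m\to i,\qquad m\ge0,$$

with $z\notin\langle i\rangle$ and $v_1,\dots,v_m\in T_i$. If $k$ lies on the path, shorten it so that $k=v_m$. Let $A=\{v_0,\dots,v_m,k,i\}$. Using independent standard normal noises, put $x_z=\eta_z$ and $x_{v_l}=x_{v_{l-1}}+\eta_{v_l}$. Put $x_k=\eta_k$ if $k$ is off the path, and

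$$x_i=y^2+\eta_i,\qquad y=\sum_{v\in A\setminus\{i\}}\eta_v .$$

Since $y$ equals $x_k$ or $x_{v_m}+x_k$, this law is in $\mathcal M(G)$.

The graph $H$ contains the edges $v_{l-1}\to v_l$ by induction, and $z\to i$ by Step 2. The only possible parent of $z$ in $H$ is therefore an off-path $k$, which then has no parent itself. In that case both $x_z$ and $e_z'$ are independent of $x_k$, so $\mu_z',\sigma_z'$ are constant. In every case, $e_z'$ is an affine function of $x_z$. Since $z$ has no sibling in $A$, (C2) gives

$$x_z\perp\!\!\!\perp e'_{A\setminus\{z\}}. \tag{6}$$

Let $A_0$ be the set of vertices of $A\setminus\{i\}$ that are not descendants of $i$ in $H$, and put $W=A_0\setminus\{z\}$. The set $A_0$ contains $z$ and all $H$-parents of $i$. It is closed under taking $H$-parents, so it meets the path in an initial segment. Hence $x_{A_0}$, $(x_z,\eta_W)$ and $(x_z,e_W')$ determine each other.

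For fixed $x_z$, the map $\eta_W\mapsto e_W'$ is increasing and triangular in a topological order of $H$. By (6), its source and target laws do not depend on $x_z$. An increasing triangular map between two given absolutely continuous laws is a.e. unique [3], so $e_W'$ is a function of $\eta_W$ alone. Using (6) once more, we conclude:

> Given $x_{A_0}$, the law of $x_i$ is that of $\mu_i'+\sigma_i'\zeta$, where the law of $\zeta$ depends only on $\eta_W$.

*Case 1: $A_0\ne A\setminus\{i\}$.* Given $x_{A_0}$, the variable $y$ is normal with mean $c=x_z+\sum_{v\in W}\eta_v$ and a fixed variance $s^2>0$. The conditional skewness of $x_i$ is

$$\frac{8s^6+24s^4c^2}{(1+2s^4+4s^2c^2)^{3/2}}.$$

It is positive and tends to zero as $x_z\to\infty$. So it is not a function of $\eta_W$, a contradiction.

*Case 2: $A_0=A\setminus\{i\}$.* The conditional variance of $x_i$ is $1$, so $\sigma_i'$ is a function of $\eta_W$. Comparing means shows that $y^2-\mu_i'$ is also a function of $\eta_W$. Since $k\notin\mathrm{pa}^{*\prime}(i)$, the function $\mu_i'$ does not involve $\eta_k$. Thus $y^2$ is the sum of a function free of $\eta_k$ and a function free of $x_z$. Its term $2x_z\eta_k$ makes this impossible.

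This proves the claim about edges. Now, if $v\to u$ is in $G$ and $u\in\langle i\rangle'$, then

$$v\in\mathrm{pa}^{*\prime}(u)\subseteq\mathrm{pa}^{*\prime}(i).$$

If also $v\in T_i$, then $v$ is a sibling of $i$, so $v\in T_i'$ by Lemma 1(c). Working backward from $i$ gives $\langle i\rangle\subseteq\langle i\rangle'$, and then $\mathrm{pa}^*(i)\subseteq\mathrm{pa}^{*\prime}(i)$. Symmetry gives equality in both. In particular, the two graphs have the same ancestor relation and the same chosen order.

**Step 4: A loop that always closes.** Let $i$ be the first vertex whose parents differ in the two graphs. Let $k$ be the last vertex in the symmetric difference of its parent sets. By symmetry, assume $k\in\mathrm{pa}(i)\setminus\mathrm{pa}'(i)$. Then

$$\mathrm{pa}'(i)\subseteq\mathrm{pa}(i)\cup\{v:v<k\}. \tag{7}$$

Put $S=\{v:v<i\}$ and $T=T_i$. The graphs agree on $S$, so they define the same $e_v$ for $v\in S$. They also define the same $\mu_i,\sigma_i$. Indeed, for $R\supseteq\langle i\rangle$, a vertex other than $i$ has a directed path to $i$ inside $R$ exactly when it has one to $\mathrm{pa}^*(i)$ inside $R\setminus\{i\}$. So the recursion visits the same sets in both graphs.

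If $k\notin T$, put $z=k$. Otherwise choose $z\in\mathrm{pa}^*(i)\setminus T$ by Lemma 1(c). For $P\in\mathcal P$, let $E$ be the map of $\mathbb R^S$ that replaces $x_T$ by $e_T$. Define two triangular affine maps of $\mathbb R^S$:

- $X$ adds $1$ to $x_k$. It preserves $x_{\mathrm{pa}'(i)}$.
- $Z$ applies $E$, adds $1$ to coordinate $z$, and applies $E^{-1}$. It preserves $e_T$.

A word of length $n$ in the letters $X^{\pm1},Z^{\pm1}$ takes a point $x^0$ through points $x^1,\dots,x^n$. It *returns on* $K\subseteq S$ if $x_K^n=x_K^0$ for a.e. $x^0$. By Lemmas 2(b) and 4(b,c), the set of laws for which this holds is a constraint. We say that the word *always returns* on $K$ if it does so throughout $\mathcal M(G)$. This is equivalent to doing so throughout $\mathcal M(G')$, since the two models have the same margins on $S$.

The triangular affine group is solvable, whereas every term of the derived series of the free group on two letters is nontrivial. So some nonempty reduced word in the commutator subgroup is the identity map for every $P$. Such a word contains a $Z$-letter. We may therefore let $w$ be a shortest reduced word that contains a $Z$-letter and always returns on $\mathrm{pa}'(i)$. It begins with a $Z$-letter, since an initial $X$-letter could be deleted.

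*Claim.* No nonzero power of $Z$ always returns on $\mathrm{pa}(i)$. Neither does any reduced word that contains a $Z$-letter and is shorter than $w$.

Suppose first that $z=k$. Nonzero powers of $Z$ move $x_k$. Both letters fix all coordinates before $k$, so by (7) a word that returns on $\mathrm{pa}(i)$ also returns on $\mathrm{pa}'(i)$. The minimality of $w$ gives the claim.

Suppose next that $k\in T$. Consider a word that always returns on $\mathrm{pa}(i)$, and let $j$ be its total exponent of $Z$. In a linear model with independent noises, $X$ and $Z$ are translations. The map $Z$ shifts $x_z$ by $1$. It shifts $x_u$, for $u\in T$, by the sum of the products of coefficients along directed paths from $z$ to $u$ through $T$.

Either $z\in\mathrm{pa}(i)$, or this sum is a nonconstant polynomial in the coefficients for some $u\in\mathrm{pa}(i)\cap T$. In both cases, returning for all coefficients forces $j=0$. In any model, the word acts on the coordinates before $k$ as $Z^j$, which is now the identity. By (7), it always returns on $\mathrm{pa}'(i)$, and the claim follows.

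**Step 5: The separating constraint.** Put $\ell=\log\sigma_i$. Along the orbit $x^0,\dots,x^n$ of $w$, define

$$\Lambda(x^0)=\sum_{m:\ \text{letter }m\text{ is }Z^{\pm1}}\big(\ell(x^m)-\ell(x^{m-1})\big).$$

By Lemmas 2(b) and 4(b,c), the set $\mathcal L=\{P:\Lambda=0\text{ a.e.}\}$ is a constraint.

*The constraint contains $\mathcal M(G')$.* In this model $\ell=\log g_i'(x_{\mathrm{pa}'(i)})+\log s_i(\eta_T)$. Since $\langle v\rangle\subseteq T$ for every $v\in T$, Lemma 4(a) lets us recover $\eta_T$ recursively from $e_T$. So the second term does not change along $Z$-steps. The first does not change along $X$-steps. Hence $\Lambda$ is the total change of $\log g_i'$ along $w$, which is zero because $w$ returns on $\mathrm{pa}'(i)$.

*The constraint does not contain $\mathcal M(G)$.* Let $r\ge1$ be the length of the initial run of $Z$-letters in $w$. For $m\ne r$, the subword between positions $m$ and $r$ is a nonzero power of $X$, a nonzero power of $Z$, or a word shorter than $w$ that contains a $Z$-letter. None of these always returns on $\mathrm{pa}(i)$, by the claim and because $k\in\mathrm{pa}(i)$.

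By Proposition 2 and the density of regular parameters, there is a single regular $\theta\in\Theta_G$ under which none of them returns on $\mathrm{pa}(i)$. All the maps involved are then analytic diffeomorphisms of $\mathbb R^S$. So some starting point satisfies

$$x^r_{\mathrm{pa}(i)}\ne x^m_{\mathrm{pa}(i)}\qquad\text{for all }m\ne r.$$

Choose a continuous function $\psi$ that equals $1$ near $x^r_{\mathrm{pa}(i)}$ and $0$ near the other points $x^m_{\mathrm{pa}(i)}$. Modify $\theta$ by making $\eta_i$ independent of the other noises and setting $g_i=e^\psi$. The margin on $S$ is unchanged, and so are $X$ and $Z$. Now $\ell$ is $\psi$ plus a constant. The point $x^r$ occurs in $\Lambda$ exactly once, with coefficient $+1$. Thus $\Lambda=1$ on a neighbourhood of the starting point, and this law is not in $\mathcal L$.

*The additive model.* The laws used in Steps 1–3 are additive. In Steps 4 and 5, let the models range over additive ones, take $\ell=\mu_i$, and set $f_i=\psi$ at the end. Lemma 4(a) gives $\mu_i=f_i+m_i(\eta_{T_i})$, so the argument is otherwise unchanged. ∎

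### A.8 Proof of Proposition 4

(a) The rotations and selections in Appendix A.5 use only independent copies of the sources and private randomness. So Proposition 2 also holds for $\mathcal M_h(G)$. It remains to show that a constraint $\mathcal C$ containing $\mathcal M_h(G)$ contains $\mathcal M(G)$.

Fix regular mechanisms, a Poisson kernel, and a finite set of values for each coordinate. For a $B$-Markov law $\nu$ on these values, let $P_\nu$ be the law of $x$ whose noise is obtained by randomly rotating a draw from $\nu$. As all these choices vary, the laws $P_\nu$ are dense in $\mathcal M(G)$.

We use two known facts about finite alphabets. The laws generated by independent sources on the cliques of $B$ form a semialgebraic set [19]. This set has the same dimension as the nested Markov model [8], which here is the set of all $B$-Markov laws. It therefore has an interior point $\nu^0$ relative to that set.

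Join $\nu^0$ to any $\nu$ by (5). The path $P_{\nu^t}$ is analytic and lies in $\mathcal M_h(G)\subseteq\mathcal C$ for all small $t$. So it lies in $\mathcal C$ for every $t$, and $P_\nu\in\mathcal C$. Since $\mathcal C$ is closed, it contains $\mathcal M(G)$.

(b) In Appendix A.4, take all $\alpha_v=0$ and discretize the original noise and the added vector separately. The target noise becomes $\delta(N+s+\xi)$. Here $N$ is generated by the original sources, and $s$ is an independent bounded integer vector that vanishes outside $\{i,j\}$. Encrypt only $s$: for $v\in\{i,j\}$ with $T_v\ne\varnothing$, put

$$N_v'=N_v+\big((s_v-K_v)\bmod M_v\big)$$

and use (4). At the other vertices, put $N_v'=N_v+s_v$ and use (3). The approximation argument is unchanged, so we only need to generate this noise from admissible sources.

For each encrypted $v$, consider the vector formed by $(d_u\bmod M_v)_{u\in T_v}$ and $(s_v-K_v)\bmod M_v$. Given $s$, it is uniform among vectors with sum $s_v$ modulo $M_v$, independently for the two values of $v$. To generate it, place an independent uniform residue on each edge of a bidirected spanning tree of $\langle v\rangle$. Add this residue at one endpoint and subtract it at the other. Then add $s_v$ at any one vertex of $\langle v\rangle$.

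Since $\langle i\rangle\cup\langle j\rangle$ is connected, the vertices that receive $s_i$ and $s_j$ can be chosen equal or siblings. They can therefore share the source $s$. Finally, each vertex $u$ draws $\xi_u$ privately from its conditional law given its residues. ∎
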